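# The Quadratic Price of Learning in Data-driven Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian multipliers for mixed-integer linear programs are learned in order to reduce the number of relaxed subproblems that must be solved. Existing theory bounds the statistical error of one learned multiplier vector. It does not say how many subproblem solves the data can save. We answer this question against the benchmark of *all* first-order solvers tailored to the distribution of the optimal multipliers.

Suppose that such a solver needs $T$ subproblem solves. First, we prove that $O(T)$ training instances suffice to learn a solver that needs $\widetilde O(T^2)$, for every distribution and every number $s$ of coupling constraints. Second, we prove that the square is unavoidable: in dimension $s\gtrsim T^2\log T$, every learner needs $\Omega(T^2)$ solves, even with $e^{s/T}$ training instances. With fewer than $T/10$ instances, the data are essentially useless in the worst case. Third, for log-concave distributions the same learner needs only $\widetilde O(T)$ solves. Finally, we give a deterministic polynomial-time variant and a guarantee under arbitrary distribution shift. The key is a structure theorem: if any solver is fast, then the optimal multipliers lie near the affine hull of a few samples.

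## 1. Introduction

Consider a Mixed Integer Linear Programming (MILP) instance $P=(c,A,b,\mathcal X)$,
$$\min\{c^\top x:\ Ax\ge b,\ x\in\mathcal X\},$$
where $Ax\ge b$ are $s$ coupling constraints and the mixed-integer set $\mathcal X$ collects the others. Lagrangian relaxation (LR) bounds the optimum from below by
$$u(\pi,P)\triangleq\min_{x\in\mathcal X}\ c^\top x+\pi^\top(b-Ax),\qquad \pi\ge0 .$$
Each evaluation of $u$ is itself an integer program. The cost of finding good multipliers is therefore measured by the number of evaluations, which we refer to as *calls*.

When related instances are solved repeatedly, past optimal multipliers can reduce this cost (Demelas et al., 2024). Le, Nguyen and Nguyen (2026) began the statistical study of this idea. They found the minimax rates for learning one vector, used either directly or as a warm start for subgradient ascent.

One vector can miss almost everything that the data offer. If the optimal multiplier takes only two distant values, then two calls suffice, while the guarantee for the best warm start has the same order as that of a cold start. One could learn several warm starts, a subspace, a preconditioner or a whole neural update rule. This leads to a question that does not depend on such a choice:

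*How close can a solver learned from $N$ instances come to the best solver designed with full knowledge of the distribution of optimal multipliers?*

**Contributions.** Let $\mu$ be the law of the optimal multiplier. Let $\delta_T(\mu)$ be the failure probability that a solver tailored to $\mu$ can guarantee with $T$ calls (Definition 4.3), and let $\Lambda$ be the logarithm of the inverse relative accuracy.

1. We give one learner, which is not told $T$, such that for every distribution and every $T$,
$$\mathbb P\big[\mathrm{calls}>C\,(T^2+T\Lambda\log 2N)\big]\le 3\delta_T(\mu)+16T/N$$
(Theorem 5.7).
2. We prove that both $T^2$ and $T/N$ are optimal (Theorem 5.8 and Proposition 5.10). In high dimension, the minimax number of calls is $\Theta(T^2)$ for *all* sample sizes $8T\le N\le e^{s/T}$ (Corollary 5.11).
3. For log-concave $\mu$, we determine the optimal number of calls up to logarithmic factors, and show that the same learner attains it (Theorem 6.1).
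4. We obtain $\widetilde O(T^2)$ calls with a deterministic polynomial-time learner (Theorem 6.2), and on arbitrary instance sequences (Theorem 6.3). Le et al. (2026) raise distribution shift as an open direction.

**Technical challenges and overview.** Our benchmark contains all adaptive randomized algorithms, so there is no small class on which to prove uniform convergence. We instead deduce geometric information from the mere existence of a fast solver.

If a fresh multiplier is often far from the affine hull of the earlier ones, then by exchangeability the sample contains large, well-separated simplices. On such a simplex we build dual functions for which a call eliminates only one vertex. Hence a $T$-call solver forces the multipliers to lie within distance $O(T)$, in natural units, of the hull of $O(T)$ samples. A soft cutting-plane method then pays for the dimension of this hull *plus* the squared distance to it.

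For the lower bound, we let the multipliers form a random code. A tailored solver finishes early by list decoding, while a learner has almost never seen the relevant codeword.

**Outline.** Section 2 reviews related work, Section 3 states the tools we use, and Section 4 defines the model. Section 5 proves the main results. Section 6 presents the extensions, whose full proofs are in the appendices.

## 2. Literature Review

**Learned warm starts.** Dinitz et al. (2021), Khodak et al. (2022) and Le et al. (2026) compete with the best single prediction. Srinivas and Blum (2024) compete with $k$ predictions at an $O(k)$-factor overhead. Pan et al. (2026) bound the number of stored solutions needed to warm-start projected gradient descent. In these works the underlying solver is fixed.

**Learned subspaces.** Sakaue and Oki (2024) learn projections for linear programs, and Ye and Bennouna (2026) learn the affine hull of their optimal solutions. The latter guarantees depend on the exact dimension of the set of optimizers. We make no dimension assumption. We prove that approximate low dimension is *necessary* for any speed-up.

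**Distribution-optimal algorithms.** Our benchmark follows the spirit of self-improving algorithms (Ailon et al., 2011) and of binary search with distributional predictions (Dinitz et al., 2024). Binary search is the one-dimensional analogue of our problem, and there the optimum is governed by entropy. We know of no earlier learner for high-dimensional convex optimization that competes with all tailored solvers.

**Oracle complexity.** The worst-case theory is due to Nemirovski and Yudin (1983), with distributional lower bounds by Braun et al. (2017). Bullins et al. (2026) show that a *known convex* feasible set can allow quadratically fewer calls than subgradient ascent. In our setting the relevant set is unknown and need not be convex.

**Borrowed techniques.** The one-vertex-per-call argument is related to Helly-type lower bounds (Basu and Oertel, 2017). Lemma 5.5 combines the center-of-gravity method, as used for margin problems by Gilad-Bachrach et al. (2004), with the Gaussian comparison argument of Kakade and Ng (2004). Algorithm 2 resembles adaptive sampling (Deshpande et al., 2006). Lemma 5.9 is a variant of the string-guessing construction of Braun et al. (2017).

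## 3. Preliminaries

We write $\operatorname{aff}$ for the affine hull, with $\operatorname{dist}(y,\emptyset)=\infty$. Logarithms are natural unless indicated. The symbols $C,c_0,c_1$ denote positive absolute constants, and $C$ may change between statements.

**Theorem 3.1** (Grünbaum's inequality; see Lovász and Vempala, 2007). *A log-concave probability distribution gives mass at least $1/e$ to every closed half-space containing its mean.*

**Lemma 3.2** (Gibbs variational inequality). *For probability measures $\rho,\nu$ and measurable $F\ge0$, we have $\log\mathbb E_\nu e^{-F}\ge-\mathbb E_\rho F-\mathrm{KL}(\rho\,\|\,\nu)$.*

The next result is used only in Theorem 6.1(ii).

**Theorem 3.3** (Slicing theorem; Klartag and Lehec, 2025). *There is an absolute constant $C_{\rm sl}$ such that every log-concave probability density on $\mathbb R^n$ with identity covariance is bounded by $C_{\rm sl}^n$.*

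## 4. Problem Settings

**Setup.** Instances have $s$ coupling constraints and any number of variables, and the minimum defining $u$ is attained. A *call* at $\pi$ returns $u(\pi,P)$ and the subgradient $b-Ax^*$ of a minimizer $x^*$. Ties go to the lexicographically largest binary part. This convention is used only to describe hard instances.

**Structural assumptions.** We consider two pairs of dual norms:

- the *Euclidean geometry*, where $\|\cdot\|=\|\cdot\|_*=\|\cdot\|_2$;
- the *coordinate-wise geometry*, where $\|\pi\|=\|\pi\|_1/\sqrt s$ and $\|g\|_*=\sqrt s\,\|g\|_\infty$.

In both, $\|g\|_2\le\|g\|_*$. Distances are measured in $\|\cdot\|$.

**Assumption 4.1.** Every instance satisfies $\|b-Ax\|_*\le L$ for all $x\in\mathcal X$.

**Assumption 4.2.** Multipliers and calls are restricted to $\Pi=[0,\pi_{\max}]^s$.

The assumptions of Le et al. (2026) imply these in both geometries, with $L=2B\sqrt s$ in their notation. Let $\pi^*(P)$ maximize $u(\cdot,P)$ over $\Pi$, with a fixed rule for ties. A multiplier $\pi\in\Pi$ is *good* if $u(\pi,P)\ge u(\pi^*(P),P)-\varepsilon$. Put
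$$D\triangleq L\pi_{\max}\sqrt s/\varepsilon,\qquad \Lambda\triangleq\log(1+4D),$$
and assume $D\ge1$. We divide $c$ by $\varepsilon$, divide $(A,b)$ by $L$, and multiply $\pi$ by $L/\varepsilon$. **From now on, $L=\varepsilon=1$, and $\Pi$ has diameter $D$ in both geometries.**

**Objectives.** A *solver* is any randomized rule that chooses the next call from the previous answers. Its cost, denoted $\mathrm{calls}$, is the index of its first call at a good multiplier. Every call yields a valid dual bound, so this is the time needed to obtain a near-optimal bound. No certificate of optimality is required.

A *learner* maps $N$ i.i.d. instances from a distribution $\mathcal D$ to a solver, which is then run on a fresh $P\sim\mathcal D$. Probabilities include the draw of the training set. Our learners use only the training multipliers $\pi^*(P_i)$. Our lower bounds allow the learner to inspect the whole training instances.

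**Definition 4.3** (Tailored benchmark). Let $\mu_{\mathcal D}$ be the law of $\pi^*(P)$ under $\mathcal D$. For a law $\mu$ on $\Pi$ and an integer $T\ge1$, define
$$\delta_T(\mu)\triangleq\sup_{\mathcal D:\ \mu_{\mathcal D}=\mu}\ \ \inf_{\text{solver}}\ \mathbb P_{P\sim\mathcal D}[\mathrm{calls}>T].$$

In particular, $\delta_T(\mu)\le\delta$ whenever knowledge of $\mu$ suffices to design a solver that fails in $T$ calls with probability at most $\delta$. The supremum cannot be dropped, because no learner can compete with a solver that has memorized one particular $\mathcal D$ (Remark 5.12).

## 5. Competitive Guarantee for Learning to Solve the Lagrangian Dual

### 5.1 Geometric Properties

This subsection holds in both geometries. We first show how calls produce cuts, and how to build instances with prescribed dual functions.

**Lemma 5.1** (Cuts). *Let $y=\pi^*(P)$ and $\phi\in\mathbb R^s$. From one call at $\pi=\mathrm{Proj}_\Pi(\phi)$ we can compute $g$ with $\|g\|_*\le1$ such that either $\pi$ is good or $\langle g,y-\phi\rangle>1$.*

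*Proof.* Let $g'$ be the returned subgradient. If $\pi$ is not good, concavity gives $\langle g',y-\pi\rangle>1$. Set $g_k=0$ if $g'_k(\phi_k-\pi_k)>0$, and $g_k=g'_k$ otherwise.

In the first case, $\pi_k$ is the endpoint of its interval toward which $g'_k$ points, so $g'_k(y_k-\pi_k)\le0$. In both cases, therefore, $g_k(y_k-\phi_k)\ge g'_k(y_k-\pi_k)$. Sum over $k$. ∎

We refer to $g$ as *the cut at $\phi$*.

**Lemma 5.2** (Realization). *Let $y\in\Pi$. Let $a_1,\dots,a_p$, with $p\ge0$, be affine functions ("pieces") satisfying $\|\nabla a_j\|_*\le1$ and $a_j(y)\ge0$, and put $a=\min_ja_j$. There is a feasible instance with unique optimal multiplier $y$ such that:*

1. *$\pi\in\Pi$ is good if and only if $a(\pi)\ge-1$;*
2. *if $a(\pi)<-1$, a call at $\pi$ returns the value and gradient of the first minimizing piece.*

*Proof.* Append the pieces $0$ and $\pm(\pi_k-y_k)/(D\sqrt s)$ for $k\le s$. These have admissible gradients and are at least $-1$ on $\Pi$.

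Use one binary variable per piece. Let $\mathcal X=\{x\text{ binary}:\sum_jx_j=1\}$, $b=0$ and $c_j=a_j(0)$, and let column $j$ of $A$ be $-\nabla a_j$. Selecting the zero piece is feasible. The dual function is the minimum of all the pieces, so it vanishes at $y$ and is negative elsewhere. Both claims follow. ∎

The following property says that $\mu$, and each of its parts, lies near the affine hull of a few samples.

**Definition 5.3** (Flatness). Let $\alpha\ge1$ be an integer. A law $\mu$ is *$(\alpha,\beta,r)$-flat* if the following holds for every Borel set $E$ with $\mu(E)>0$ and every $n\ge0$. For $y_0,\dots,y_n$ i.i.d. from $\mu(\cdot\mid E)$,
$$\mu(E)\,\mathbb P\big[\operatorname{dist}(y_0,\operatorname{aff}(y_1,\dots,y_n))>r\big]\le\beta+\frac{\alpha\,\mu(E)}{n+1}.$$

Flatness is preserved when $r$ increases.

**Theorem 5.4** (Structure theorem). *Every law $\mu$ on $\Pi$ is $(2T,\ 2\delta_T(\mu),\ 5T)$-flat for every $T\ge1$.*

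*Proof.* Put $r=5T$. Steps 1–3 treat $E=\Pi$.

**Step 1: Isolated points.** Draw $y_0,\dots,y_n$ i.i.d. from $\mu$. Call an index $j$ *isolated* if $y_j$ is at distance more than $r$ from the affine hull of the other points. By exchangeability, all indices are isolated with the same probability $p$, which is the probability we must bound.

By duality for the distance to an affine subspace, each isolated $j$ has an affine function $\psi_j$ with
$$\psi_j(y_j)=1,\qquad\psi_j(y_i)=0\ \ (i\ne j),\qquad\|\nabla\psi_j\|_*\le1/r.\tag{1}$$
For a measurable choice, take the gradient of least Euclidean norm. Split the isolated indices, in increasing order, into *groups* of size $2T$. Fewer than $2T$ are left over.

**Step 2: Each group hides an unstructured search.** For a group $G$, consider the pieces
$$a_j=-r\psi_j\quad(j\in G),\qquad a_\star=\frac r{2T}\Big(\sum_{j\in G}\psi_j-1\Big),$$
in a fixed order. Their gradients have dual norm at most $1$. Moreover, $2Ta_\star+\sum_{j\in G}a_j\equiv-r$. Hence their minimum is at most $-r/(4T)<-1$ everywhere.

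For $i\in G$, delete the piece $a_i$. The remaining pieces vanish at $y_i$, so Lemma 5.2 gives an instance $P_i$ with optimal multiplier $y_i$.

Fix a solver and its random seed. Run it for $T$ calls, answering each with the first minimizing piece of the *full* list. At most $T$ pieces appear in the answers. If $a_i$ does not appear, then by induction the run on $P_i$ is identical, and none of its $T$ calls is good. So the solver fails on at least half of the instances $P_i$ with $i\in G$.

**Step 3: A hard distribution with multiplier law $\mu$.** Draw $i$ uniformly from $\{0,\dots,n\}$, independently of the points. If $i$ lies in a group, output $P_i$. Otherwise output the instance of Lemma 5.2 with optimum $y_i$ and no pieces.

The optimal multiplier $y_i$ has law $\mu$. The index $i$ lies in a group with probability at least $p-2T/(n+1)$. Given the points and that group, $i$ is uniform on the group. Step 2 therefore gives
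$$\delta_T(\mu)\ge\frac12\Big(p-\frac{2T}{n+1}\Big).\tag{2}$$

**Step 4: Conditioning.** Take any instance distribution with multiplier law $\mu(\cdot\mid E)$. Mix it, with weight $\mu(E)$, with one whose multiplier law is $\mu(\cdot\mid E^c)$. This shows $\delta_T(\mu)\ge\mu(E)\,\delta_T(\mu(\cdot\mid E))$. Now apply (2) to $\mu(\cdot\mid E)$. ∎

### 5.2 Upper Bound

In this subsection the geometry is Euclidean. Theorem 5.4 leaves the optimum at distance up to $5T$ from the learned subspace, so optimizing within that subspace is not enough. We need a solver whose cost is additive in the dimension and the squared distance.

> **Algorithm 1: SoftCut$(V)$.** The input is an affine subspace $V$ with a point $o\in V\cap\Pi$.
>
> 1. Let $\nu=\mathcal N(o,\ \frac1{16}I+D^2\,\mathsf P_V)$, where $\mathsf P_V$ is the orthogonal projector onto the directions of $V$.
> 2. For $t=1,2,\dots$, put $F_t(\phi)=\sum_{i<t}\big(\tfrac12-\langle g_i,\phi-\phi_i\rangle\big)_+$. Let $\phi_t$ be the mean of the probability measure proportional to $e^{-F_t}\,d\nu$, and obtain the cut $g_t$ at $\phi_t$.

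**Lemma 5.5.** *If $\dim V=k$ and $y=\pi^*(P)$, then Algorithm 1 satisfies*
$$\mathrm{calls}\le6+9k\Lambda+72\operatorname{dist}(y,V)^2.$$

*Proof.* Suppose that none of the first $t$ calls is good, and put $Z_i=\mathbb E_\nu e^{-F_i}$. The measure at step $i$ is log-concave. By Theorem 3.1, it gives mass at least $1/e$ to $\{\phi:\langle g_i,\phi-\phi_i\rangle\le0\}$. On that set the new penalty is at least $1/2$. Thus
$$Z_{i+1}/Z_i\le1-(1-e^{-1/2})/e\le e^{-1/7}.$$

Let $\rho$ be the law of $y+\xi$, where $\xi\sim\mathcal N(0,I/16)$. Since $\langle g_i,y-\phi_i\rangle>1$, the $i$th penalty at $y+\xi$ is at most
$$\big(-\tfrac12-\langle g_i,\xi\rangle\big)_+\le\tfrac12\langle g_i,\xi\rangle^2.$$
Its mean is at most $1/32$. Lemma 3.2 gives
$$-t/7\ge\log Z_{t+1}\ge-t/32-\mathrm{KL}(\rho\,\|\,\nu),$$
so $t\le9\,\mathrm{KL}(\rho\,\|\,\nu)$. Finally, since $\|y-o\|\le D$, the formula for the Gaussian divergence gives
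$$\mathrm{KL}(\rho\,\|\,\nu)\le\tfrac12+8\operatorname{dist}(y,V)^2+\tfrac k2\log(1+16D^2),$$
and the last term is at most $k\Lambda$. ∎

The hull of all $N$ training multipliers may have an unnecessarily large dimension. We therefore retain only some of them. Put $J=\lfloor\log_2(N+1)\rfloor$.

> **Algorithm 2: Filter$(r,m)$.**
>
> 1. Form disjoint batches of training multipliers, of sizes $1,2,\dots,2^{J-1}$. Set $V_0=\emptyset$.
> 2. For $j=1,\dots,J$, retain the first $m$ points of batch $j$ at distance more than $r$ from $V_{j-1}$, or all such points if there are fewer. Let $V_j$ be the affine hull of $V_{j-1}$ and the retained points.
> 3. Output $V_J$.

**Lemma 5.6.** *We have $\dim V_J\le mJ$. If $\mu$ is $(\alpha,\beta,r)$-flat and $m\ge4\alpha$, then a fresh $y\sim\mu$ satisfies*
$$\mathbb P[\operatorname{dist}(y,V_J)>r]\le\tfrac43\beta+8\alpha/N.$$

*Proof.* The dimension bound is immediate. Let $E_j=\{y:\operatorname{dist}(y,V_j)>r\}$ and $p_j=\mu(E_j)$. Condition on $V_{j-1}$, and assume $p_{j-1}>0$, since otherwise $p_j=0$.

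The number $K$ of points of batch $j$ that lie in $E_{j-1}$ is binomial, and $\mathbb E[1/(K+1)]\le1/(2^{j-1}p_{j-1})$. Given $K$, the retained points are i.i.d. from $\mu(\cdot\mid E_{j-1})$. Flatness yields
$$\mathbb E[p_j\mid V_{j-1}]\le\beta+\alpha p_{j-1}\,\mathbb E\frac1{\min(K,m)+1}\le\beta+\frac{p_{j-1}}4+\frac\alpha{2^{j-1}}.$$
By induction, $\mathbb Ep_j\le\frac43\beta+4\alpha/2^j$. It remains to note that $2^J\ge N/2$. ∎

> **Algorithm 3: The learned solver.** For $H=2,4,8,\dots$, put $m=\lfloor H/(\Lambda J)\rfloor$. If $m\ge1$, run SoftCut on the output of Filter$(\sqrt H,m)$ for $87H$ calls.

**Theorem 5.7** (Competitive guarantee). *In the Euclidean geometry, for every $\mathcal D$ and all $N,T\ge1$, Algorithm 3 satisfies*
$$\mathbb P\big[\mathrm{calls}>C\,(T^2+T\Lambda\log2N)\big]\le3\,\delta_T(\mu_{\mathcal D})+\frac{16T}N.$$

*Proof.* Suppose that $\mu_{\mathcal D}$ is $(\alpha,\beta,r)$-flat. Consider the first phase with $H\ge\max(r^2,4\alpha\Lambda J)$. It has $m\ge4\alpha$, and its subspace $V$ satisfies $\Lambda\dim V\le H$.

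By Lemma 5.5, this phase succeeds whenever $\operatorname{dist}(y,V)\le\sqrt H$. All phases up to this one use at most $174H$ calls. Lemma 5.6 gives
$$\mathbb P\big[\mathrm{calls}>348\max(r^2,4\alpha\Lambda J)\big]\le\tfrac43\beta+8\alpha/N.\tag{3}$$
Substitute the parameters from Theorem 5.4. ∎

Algorithm 1 uses exact means, so Theorem 5.7 is a statement about calls. Section 6.2 addresses computation.

### 5.3 Lower Bound

We now show that neither a better learner nor far more data can remove the square.

**Theorem 5.8** (Minimax lower bound). *In either geometry, let $T\ge2$, $N\ge1$ and*
$$Q=c_0\min\Big\{T^2,\ \frac{Ts}{\log2N},\ \frac s{\log2s},\ D^2\Big\}.$$
*For every learner there is a distribution $\mathcal D$ with $\delta_T(\mu_{\mathcal D})=0$ on which $\mathbb P[\mathrm{calls}\le Q]\le1/4$.*

**Proof overview.** We draw $10N$ instances from a prior that is hard for all solvers, and let $\mathcal D$ be uniform on them. Their multipliers form a list-decodable code, which a tailored solver can exploit. To the learner, the test instance usually looks like a new draw from the prior.

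**Step 1: A hard prior.** Let $o$ be the center of $\Pi$.

**Lemma 5.9.** *Let $n\ge25$ be odd, with $R\triangleq8\sqrt n\le D/2$ and $s\ge32n\log2n$. There is an instance distribution $\mathcal H$ whose optimal multiplier is uniform on $o+\frac R{\sqrt s}\{\pm1\}^s$, and on which every solver has $\mathbb P[\mathrm{calls}\le n/10]\le1/10$.*

*Proof.* Draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from $\{\pm1\}^s$. Let $\xi$ be their coordinate-wise majority, and put
$$y=o+R\xi/\sqrt s\in\Pi,\qquad a_j(\pi)=\langle\zeta_j,\pi-o\rangle/\sqrt s-2.$$

The second and fourth moments of a sum of signs give
$$\mathbb E[\zeta_{jk}\xi_k]=\frac1n\,\mathbb E\Big|\sum_i\zeta_{ik}\Big|\ge\frac1{2\sqrt n}.$$
Let $\mathcal E$ be the event that $\langle\zeta_j,\xi\rangle\ge s/(4\sqrt n)$ for all $j$. Hoeffding's inequality gives $\mathbb P[\mathcal E]\ge1-ne^{-s/(32n)}\ge1/2$. On $\mathcal E$ we have $a_j(y)\ge0$ for all $j$.

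Let $\mathcal H$ be the law, conditional on $\mathcal E$, of the instance from Lemma 5.2. Flipping one coordinate in all the $\zeta_j$ preserves $\mathcal E$, so $\xi$ remains uniform.

Now drop the conditioning, and answer each call with the first minimizing $a_j$. Write $\zeta_j=\sigma_jh_j$, where the $h_j$ are uniform sign vectors and $\sigma\in\{\pm1\}^n$ is uniform and independent of them. Fix the $h_j$ and the solver's seed, and put $q=\lfloor n/10\rfloor$.

Call number $t$ is determined by $t$, the set $S$ of previously returned pieces, and $\sigma_S$. Indeed, simulating the run with only the pieces in $S$ reproduces all earlier answers. As $\sigma$ varies, the first $q$ calls therefore range over at most
$$q\sum_{i\le q}\binom ni2^i\le n(20e)^{n/10}\le n(3/2)^n$$
points.

A point with $\min_ja_j(\pi)\ge-1$ satisfies $\sigma_j\langle h_j,\pi-o\rangle>0$ for all $j$. It therefore works for at most one $\sigma$, and the success probability is at most $n(3/4)^n$. Conditioning on $\mathcal E$ at most doubles this, and $2n(3/4)^n\le1/10$. ∎

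**Step 2: A list-decodable set of multipliers.** Let $t=\lfloor T/2\rfloor$ and $M=10N$. Draw $P^1,\dots,P^M$ independently from $\mathcal H$, with optimal multipliers $y^1,\dots,y^M$. Call this collection *decodable* if
$$\Big\|\sum_{i\in S}(y^i-o)\Big\|_2^2\le t^3\qquad\text{for every }S\subset[M]\text{ with }|S|=t.$$

For fixed $S$, the left side equals $(R^2t/s)\sum_{k\le s}Z_k^2$. Here the $Z_k$ are independent sums of $t$ signs, divided by $\sqrt t$, so $\mathbb Ee^{Z_k^2/4}\le\sqrt2$. By Markov's inequality and a union bound, decodability fails with probability at most
$$M^t\,2^{s/2}\exp\Big(-\frac{t^2s}{4R^2}\Big).$$
This is at most $1/10$ provided that
$$n\le\frac{t^2s}{256\,(s/2+t\log(100N))}.\tag{4}$$

**Step 3: The tailored solver.** Fix a decodable collection. Consider *any* instance whose optimal multiplier $y$ is one of the $y^i$. Start at $\phi_1=o$ and take $t$ steps $\phi_{i+1}=\phi_i+g_i$, where $g_i$ is the cut at $\phi_i$.

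Suppose that no call is good, and put $G=\sum_{i\le t}g_i$. Summing the cut inequalities gives
$$\langle G,y-o\rangle>t+\frac12\Big(\|G\|_2^2-\sum_i\|g_i\|_2^2\Big)\ge\frac{t+\|G\|_2^2}2\ge\sqrt t\,\|G\|_2.$$
By decodability and Cauchy–Schwarz, fewer than $t$ of the $y^i$ satisfy $\langle G,y^i-o\rangle>\sqrt t\,\|G\|_2$. Call all of those that do.

This solver always succeeds within $T$ calls. Hence the uniform distribution $\mathcal D$ on $P^1,\dots,P^M$ has $\delta_T(\mu_{\mathcal D})=0$.

**Step 4: Completing the proof.** Average over the random collection. With probability at least $9/10$, the test index does not occur in the training set. Given this event, the test instance has law $\mathcal H$ and is independent of the training instances.

By Lemma 5.9, the learner succeeds within $n/10$ calls with probability at most $1/5$. Conditional on decodability, this probability is at most $2/9$. Some decodable collection therefore gives success probability at most $1/4$.

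It remains to choose $n$. Take the largest odd integer not exceeding $c_1$ times the minimum in the theorem. For small $c_1$, this satisfies (4) and the conditions on $R$ and $s$ in Lemma 5.9. Put $c_0=c_1/30$. If $Q\ge1$, then $n\ge25$ and $n/10\ge Q$. If $Q<1$, the theorem is trivial. ∎

The sample complexity in Theorem 5.7 is optimal as well.

**Proposition 5.10.** *In either geometry, let $T\ge2$ and $Q_0=c_0\min\{s/\log2s,\ D^2\}$. For every learner there is $\mathcal D$ with $\delta_T(\mu_{\mathcal D})=0$ and*
$$\mathbb P[\mathrm{calls}>Q_0]\ge\tfrac1{10}\min(1,T/N).$$
*If $N\le T/10$, the right side can be replaced by $4/5$.*

*Proof.* Choose $n$ as in Step 4, omitting the two terms that involve $T$. Support $\mathcal D$ on $T$ independent draws from $\mathcal H$. Calling all $T$ multipliers shows that $\delta_T=0$. On an unseen test instance the learner fails with probability at least $9/10$, on average over the draws.

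Give $T-1$ of the instances mass $p=1/(2\max(N,T))$ each. The test instance is then unseen with probability at least $(T-1)p(1-p)^N\ge Tp/4$, which gives the first claim. For the second claim, use equal masses. ∎

### 5.4 Minimax Optimality

Let $Q^*(T,N)$ be the least $Q$ for which some learner with $N$ training instances has $\mathbb P[\mathrm{calls}>Q]\le1/2$ on every $\mathcal D$ with $\delta_T(\mu_{\mathcal D})\le1/8$.

**Corollary 5.11** (The price of learning). *In the Euclidean geometry, for $T\ge2$ and $8T\le N\le e^{\sqrt s}$,*
$$\min\{T^2,\ s/\log2s,\ D^2\}\ \lesssim\ Q^*(T,N)\ \lesssim\ \min\{T^2+T\Lambda,\ s\Lambda,\ D^2\}.$$
*Moreover, if $s\ge T^2\log2s$ and $2\le T\le D\le e^T$, then*
$$Q^*(T,N)=\Theta(T^2)\qquad\text{for all }\ 8T\le N\le e^{s/T}.$$

*Proof.* For the upper bounds, run Algorithm 1 with three choices of $V$: the hull of $8T$ training multipliers, all of $\mathbb R^s$, or a single point. For the first choice, Theorem 5.4 gives $\operatorname{dist}(y,V)\le5T$ with probability at least $1/2$. Apply Lemma 5.5.

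The lower bounds follow from Theorem 5.8, using $T\sqrt s\ge\min(T^2,s)$. ∎

For $N\le T/10$, Proposition 5.10 shows that $Q^*$ is within logarithmic factors of its value with no data. Thus the minimax cost drops at $N\asymp T$, and then stays at the same order over an exponentially long range of sample sizes.

**Remark 5.12** (Necessity of the supremum in Definition 4.3). In the construction above, a call at $o$ returns $\zeta_1/\sqrt s$. These vectors differ across the $M$ instances with probability at least $1-M^22^{-s}$. For large $s$, a solver that has memorized this particular $\mathcal D$ therefore needs two calls. The learner still needs $\Omega(T^2)$, and $T$ can be arbitrarily large.

## 6. Extensions

### 6.1 Log-concave Multipliers

The lower bound uses a highly multimodal law. For log-concave laws, the square disappears. Let $\lambda_1\ge\dots\ge\lambda_s$ be the covariance eigenvalues of $\mu$, and define
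$$d(\mu)\triangleq\sum_i\min(1,\lambda_i).$$
For comparison, the standard bound for subgradient ascent from the best warm start is of order $\sum_i\lambda_i$.

**Theorem 6.1.** *Consider the Euclidean geometry, and write $d=d(\mu_{\mathcal D})$.*

*(i) For every $\mathcal D$ and every $N\ge128(d+1)$, Algorithm 3 uses $O((d+1)\Lambda\log2N)$ calls with probability at least $3/4$.*

*(ii) If $\mu_{\mathcal D}$ is log-concave and $\delta_T(\mu_{\mathcal D})\le1/2$, then $d\le CT\log2s$.*

*Consequently, in case (ii), $N=\Theta(T\log2s)$ training instances give $O(T\Lambda\log2s\,\log2N)$ calls with probability at least $3/4$.*

*Proof sketch.* Part (i) follows from (3), because proximity to the principal subspace implies flatness. For part (ii), we split the principal coordinates into blocks so that a call reveals only one block. Theorem 3.3 prevents the solver from guessing the others. See Appendix A.

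### 6.2 A Deterministic Polynomial-time Learner

The next result avoids the computation of means. It also covers the coordinate-wise geometry, where the benchmark solver faces a smaller class of instances.

**Theorem 6.2.** *In either geometry, there is a deterministic learner such that for all $\mathcal D,N,T$,*
$$\mathbb P\big[\mathrm{calls}>C\,T^2\log^2(2N)\log^2(2sD)\big]\le3\delta_T(\mu_{\mathcal D})+16T/N.$$
*Apart from the distance computations in Filter, it uses $O(sk)$ arithmetic operations per call, where $k\le s$ is the dimension of its current subspace.*

The distance computations are least-squares problems or linear programs.

*Proof sketch.* Write $y$ as a point of $V$ plus a residual. For every possible residual we run recursive least squares on the component in $V$. The iterates are affine in the residual, so they can all be stored in one matrix. An online learning algorithm selects the residual. See Appendix B.

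### 6.3 Distribution Shift

Finally, let the instances form an arbitrary finite sequence, and let $Y$ be the set of their optimal multipliers. After each instance, the learner receives its optimal multiplier.

**Theorem 6.3.** *In the Euclidean geometry, suppose that $\delta_T(\mu)<1/2$ for every law $\mu$ on $Y$. A learner that knows $T$, but not $Y$, solves all but $O(T\Lambda)$ instances of the sequence with $O(T^2+T\Lambda^2)$ calls each.*

The hypothesis holds if some $T$-call solver, chosen in hindsight, succeeds with probability at least $2/3$ on every instance with optimum in $Y$. The number of exceptions does not depend on the length of the sequence.

*Proof sketch.* The learner enlarges its affine hull whenever a multiplier is farther than $20T$ from it. A determinant argument bounds the number of enlargements. See Appendix C.

## 7. Conclusion and Future Works

We determined how many subproblem solves training data can save in Lagrangian relaxation, relative to solvers that know the law of the optimal multipliers. A speed-up to $T$ calls can always be learned up to a square and logarithmic factors, from $O(T)$ instances. The square is necessary in general, and it disappears for log-concave laws.

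Several questions remain. For $N>e^{s/T}$, our lower bound decreases as $Ts/\log N$, and we do not know whether it is attained. We have not determined the optimal logarithmic factors. Our solvers also access the test instance only through calls, and it would be useful to extend the benchmark to solvers that read instance features.

## Appendix A. Proof of Theorem 6.1

### A.1 Upper Bound

Let $k=|\{i:\lambda_i>1\}|\le d$. Let $V^*$ pass through the mean of $\mu$ along the top $k$ eigenvectors. Then $\mathbb E\operatorname{dist}(y,V^*)^2\le d$. We claim that $\mu$ is $(2k+2,\ 4d/r^2,\ r)$-flat for every $r>0$.

Given points $y_0,\dots,y_n$, let $S$ consist of the indices that are isolated at scale $r$ and whose points lie within $r/2$ of $V^*$. Let $v_i$ be the projection of $y_i$ onto $V^*$. By (1), the $S\times S$ identity matrix equals $F+Z$, where
$$F_{ij}=\psi_j(v_i),\qquad Z_{ij}=\langle\nabla\psi_j,y_i-v_i\rangle.$$

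The matrix $F$ has rank at most $k+1$, and $Z$ acts as the identity on $\ker F$. So the nuclear norm of $Z$ is at least $|S|-k-1$.

On the other hand, $Z$ is a product of two matrices whose Frobenius norms are at most $\sqrt{|S|}\,r/2$ and $\sqrt{|S|}/r$. Its nuclear norm is thus at most $|S|/2$. Hence $|S|\le2k+2$.

By exchangeability, the probability in Definition 5.3 is at most
$$\mu\big(\operatorname{dist}(\cdot,V^*)>r/2\ \big|\ E\big)+\frac{2k+2}{n+1}.$$
Multiplying by $\mu(E)$ and applying Markov's inequality proves the claim. Now use (3) with $r^2=48(d+1)$. The failure probability is at most $1/9+1/8<1/4$. ∎

### A.2 Lower Bound

**Step 1: Choosing a scale.** Assume $d>0$, and let $H_s=\sum_{i\le s}1/i$. Some index $m$ satisfies $m\min(1,\lambda_m)\ge d/H_s$. Put $\lambda=\min(1,\lambda_m)$. For a large absolute constant $\Gamma\ge1$, let
$$\ell=\lceil\Gamma^2/\lambda\rceil,\qquad k=\lfloor m/\ell\rfloor.$$
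If $k<2T$, then $m<2T\ell\le4T\Gamma^2/\lambda$, and so $d\le4\Gamma^2TH_s$. It therefore suffices to show that $k\ge2T$ implies $\delta_T(\mu)>1/2$.

**Step 2: Hard instances.** Put $n=k\ell\le m$. For $i\le n$, let $w_i(\pi)$ be the $i$th principal coordinate of $\pi-\mathbb Ey$, divided by $\sqrt{\lambda_i}$. For $y\sim\mu$, the vector $W=w(y)$ is centered and log-concave, with identity covariance.

Split $[n]$ into $k$ blocks of size $\ell$. For each block $B$ and each $\sigma\in\{\pm1\}^B$, in a fixed order, take the piece
$$a_{B,\sigma}(\pi)=\sqrt{\lambda/\ell}\,\sum_{i\in B}\sigma_i\,(w_i(\pi)-W_i).$$
It vanishes at $y$. Its gradient has norm at most $1$, because $\lambda_i\ge\lambda$. Lemma 5.2 gives an instance distribution with multiplier law $\mu$. A good $\pi$ satisfies, on every block,
$$\sum_{i\in B}|w_i(\pi)-W_i|\le\sqrt{\ell/\lambda}\le\ell/\Gamma.$$

**Step 3: Volume bound.** Fix the solver's seed. Suppose that its first good call has index $t\le T$, and let $S\subset[n]$ be the union of the blocks returned earlier. Then $|S|\le n/2$.

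As in Lemma 5.9, this call is a function of $(t,S,W_S)$. Hence $W$ belongs to one of at most $T2^k\le4^n$ fixed sets of the form
$$\{W:\ \|W_{S^c}-f_{t,S}(W_S)\|_1\le n/\Gamma\}.$$

By Markov's inequality, $\|W\|_1\le4n$ with probability at least $3/4$. By Fubini's theorem, the part of each of these sets with $\|W\|_1\le4n$ has volume at most
$$\frac{(8n)^{|S|}}{|S|!}\cdot\frac{(2n/\Gamma)^{n-|S|}}{(n-|S|)!}\le e^{10n}\,\Gamma^{-n/2}.$$
By Theorem 3.3, the success probability is at most $\frac14+(4C_{\rm sl}e^{10}/\sqrt\Gamma)^n$. This is at most $3/8$ for large $\Gamma$. ∎

## Appendix B. Proof of Theorem 6.2

We replace Algorithm 1 by a method in the spirit of the subgradient ellipsoid method of Rodomanov and Nesterov (2021). Its analysis uses the recursive least-squares identity (cf. Azoury and Warmuth, 2001) and the Prod algorithm of Cesa-Bianchi et al. (2007).

**Lemma B.1.** *Let $V$ have dimension $k\ge1$ and contain a point $o\in\Pi$. For an integer $Q$, put $\kappa=\log2s$ and $K=2k\log(1+4sD^2Q)$. Suppose that $Q\ge96K^2$ and $Q\ge1024\kappa r^2$. In either geometry, a deterministic method with $O(sk)$ operations per call succeeds within $Q$ calls whenever $\operatorname{dist}(\pi^*(P),V)\le r$.*

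*Proof.* Let the columns of $U$ be an orthonormal basis for the directions of $V$. Using a nearest point of $V$, write
$$y=\pi^*(P)=o+Uv^*+z^*,\qquad\|z^*\|\le\min(r,D).$$
Then $\|v^*\|_2\le2\sqrt sD$. Put $\theta=Q/(8K)$ and $\tau=2K/Q=1/(4\theta)$. We have $K\ge\max(1,\kappa)$, $\theta\ge12$ and $\theta^2\ge3Q/2$.

**Step 1: The method.** We maintain a matrix $\Sigma_t$, an affine map $v_t(z)=v_t(0)-M_tz$, and a vector $z_t$ with $\|z_t\|\le r$. Initially $\Sigma_1=I_k/(4sD^2)$, $v_1\equiv0$ and $z_1=0$.

At step $t$, obtain the cut $g_t$ at $\phi_t=o+Uv_t(z_t)+z_t$. Choose the largest $w_t\in(0,1]$ for which
$$h_t\triangleq w_tU^\top g_t\qquad\text{satisfies}\qquad\tau_t\triangleq h_t^\top\Sigma_t^{-1}h_t\le\tau.$$
Put $\gamma_t=w_tg_t-M_t^\top h_t$ and $\ell_t=\gamma_t/(1+\tau_t)$. Update
$$v_{t+1}(z)=v_t(z)+\frac{\theta-\langle\gamma_t,z-z_t\rangle}{1+\tau_t}\,\Sigma_t^{-1}h_t,\qquad\Sigma_{t+1}=\Sigma_t+h_th_t^\top.$$
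Step 3 specifies $z_{t+1}$. With rank-one updates of $\Sigma_t^{-1}$, each step costs $O(sk)$ operations.

Since $\tau_t\le1$ and $\|h_t\|_2\le1$,
$$\sum_{t\le Q}\tau_t\le2\sum_{t\le Q}\log(1+\tau_t)=2\log\frac{\det\Sigma_{Q+1}}{\det\Sigma_1}\le K.\tag{5}$$

**Step 2: The least-squares identity.** Write $\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta$. If $\Delta'=\Delta-\rho\,\Sigma_t^{-1}h_t/(1+\tau_t)$ for a scalar $\rho$, then expanding the square gives
$$\|\Delta'\|^2_{\Sigma_{t+1}}-\|\Delta\|^2_{\Sigma_t}=(\rho-\langle h_t,\Delta\rangle)^2-\frac{\rho^2}{1+\tau_t}.\tag{6}$$
Apply this with $\Delta=-M_tz$ and $\rho=\langle\gamma_t,z\rangle$, and sum over the steps:
$$\|M_{t+1}z\|^2_{\Sigma_{t+1}}+\sum_{i\le t}\frac{\langle\gamma_i,z\rangle^2}{1+\tau_i}=\sum_{i\le t}w_i^2\langle g_i,z\rangle^2.\tag{7}$$
For $\|z\|\le1$ and $t\le Q$, the right side is at most $Q$. By Cauchy–Schwarz, $|\langle h_t,M_tz\rangle|\le\sqrt{\tau Q}$. Therefore
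$$\sum_{i\le Q}\langle\ell_i,z\rangle^2\le Q\quad(\|z\|\le1),\qquad\|\gamma_t\|_*\le1+\sqrt{2K}\le\sqrt{6K}.\tag{8}$$

**Step 3: Choosing the residual.** We ensure that
$$\sum_{i\le t}\langle\ell_i,z^*-z_i\rangle\le Q/16\qquad\text{for all }t\le Q.\tag{9}$$

In the Euclidean geometry, summing (7) over an orthonormal basis gives $\sum_i\|\ell_i\|_2^2\le Q$. Use projected online gradient ascent on the ball of radius $r$, with step size $r/\sqrt Q$. Its regret is at most $r\sqrt Q\le Q/16$.

In the coordinate-wise geometry, put $\eta=\sqrt{\kappa/Q}$. Give each of the $2s$ vertices $\omega$ of the unit ball the weight $\prod_{i<t}(1+\eta\langle\ell_i,\omega\rangle)$. Let $z_t$ be $r$ times the weighted mean of the vertices.

By (8), $\eta|\langle\ell_i,\omega\rangle|\le1/4$. We use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Comparing the total weight with the weight of one vertex gives
$$\eta\sum_{i\le t}\langle\ell_i,\omega\rangle-\eta^2Q\le\kappa+\frac\eta r\sum_{i\le t}\langle\ell_i,z_i\rangle.$$
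Since $z^*/r$ is a convex combination of vertices, the regret is at most $2r\sqrt{\kappa Q}\le Q/16$.

**Step 4: The potential.** Suppose that none of the $Q$ calls is good. Define
$$\Phi_t=\|v^*-v_t(z^*)\|^2_{\Sigma_t},\qquad d_t=w_t\langle g_t,y-\phi_t\rangle>w_t,\qquad e_t=\langle\gamma_t,z^*-z_t\rangle.$$
Then $b_t\triangleq\langle h_t,v^*-v_t(z^*)\rangle=d_t-e_t$. Applying (6) with $\rho=\theta-e_t$, and using $e_t^2\ge d_t^2-2d_t|b_t|$, we get
$$\begin{aligned}\Phi_{t+1}-\Phi_t&=(\theta-d_t)^2-\frac{(\theta-e_t)^2}{1+\tau_t}\\&\le\tau_t\theta^2+d_t\big(\tau d_t+2|b_t|-2\theta\big)+2\theta\langle\ell_t,z^*-z_t\rangle.\end{aligned}\tag{10}$$

We prove by induction that
$$\Phi_{t+1}\le\tfrac38\theta Q-\theta\sum_{i\le t}w_i.\tag{11}$$
For $t=0$ this holds because $\Phi_1\le1$.

Suppose that it holds at all earlier indices, and let $i\le t$. Then
$$b_i^2\le\tau\Phi_i\le3Q/32\le\theta^2/16.$$
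By (8), $|e_i|\le2r\sqrt{6K}\le Q$. Hence $d_i\le\theta/4+Q\le2\theta^2$, and so $\tau d_i\le\theta/2$. The bracket in (10) is therefore at most $-\theta$. Summing (10) and using (5) and (9),
$$\Phi_{t+1}\le1+\theta^2K+\frac{\theta Q}8-\theta\sum_{i\le t}w_i.$$
This implies (11), because $1\le\theta^2K=\theta Q/8$.

Finally, $w_t<1$ implies $\tau_t=\tau$. By (5), this happens at most $K/\tau=Q/2$ times. Thus $\sum_{t\le Q}w_t\ge Q/2$, and (11) gives $\Phi_{Q+1}<0$, a contradiction. ∎

*Proof of Theorem 6.2.* For $T'=1,2,4,\dots$, run the method of Lemma B.1 with $r=5T'$ on the output of Filter$(5T',8T')$. If that output is a point, first enlarge it to a line.

Here $k\le\min(s,8T'J)$. The conditions of the lemma therefore hold with $Q=\lceil C\,T'^2J^2\log^2(2sD)\rceil$.

Consider the first phase with $T'\ge T$. By Theorem 5.4 and Lemma 5.6, which hold in both geometries, it fails with probability at most $3\delta_T(\mu_{\mathcal D})+16T/N$. The budgets up to that phase form a geometric sum, which gives the stated bound. ∎

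## Appendix C. Proof of Theorem 6.3

**Step 1: The set $Y$ lies within $5T$ of an affine subspace $V^*$ of dimension less than $2T$.** This is trivial if $\dim\operatorname{aff}Y<2T$. Otherwise, choose $2T$ points of $Y$ spanning a simplex of maximum volume, and let $V^*$ be their affine hull.

By maximality, each vertex is at least as far from the hull of the other vertices as any point of $Y$ is. If some point of $Y$ were farther than $5T$ from $V^*$, all $2T$ vertices would thus be isolated. Step 2 in the proof of Theorem 5.4 would then give $\delta_T\ge1/2$ for the uniform law on the vertices, contrary to the hypothesis.

**Step 2: The learner.** Maintain an affine subspace $V$, initially empty. On each instance after the first, run SoftCut$(V)$. On receiving the optimal multiplier $y$, replace $V$ by $\operatorname{aff}(V\cup\{y\})$ if $\operatorname{dist}(y,V)>20T$.

**Step 3: Counting enlargements.** Let $y_0,\dots,y_k$ be the added points, and put $x_i=(y_i-y_0)/(20T)$. Each $x_i$ is at distance more than $1$ from the span of its predecessors. Their Gram matrix $G$ therefore has $\det G\ge1$. Applying $1+\lambda\ge2\sqrt\lambda$ to its eigenvalues gives $\det(I+G)\ge2^k$.

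Also $\|x_i\|_2\le D$, and by Step 1 the component of $x_i$ orthogonal to the directions of $V^*$ has norm at most $1/2$. Apply Hadamard's inequality in an orthonormal basis adapted to $V^*$, followed by the AM–GM inequality:
$$2^k\le\det\Big(I+\sum_ix_ix_i^\top\Big)\le\Big(1+\frac{kD^2}{2T}\Big)^{2T}e^{k/4}.$$
With $x=k/(2T)$, this gives
$$(\log2-\tfrac14)\,x\le\log(1+x)+\log(1+D^2).$$
Hence $k=O(T\Lambda)$.

Every instance that causes no enlargement has $\operatorname{dist}(y,V)\le20T$. By Lemma 5.5, it is solved within $O(T^2+T\Lambda^2)$ calls. ∎
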